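# Limits of Calibration for Nonparametric Scan Statistics on Random Graphs and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric scan scores a connected subgraph by its size and its number of significant p-values. Wang, Neill, and Chen (2022) calibrate this score by the expected maximum count under the null hypothesis. We ask how much any other calibration could gain, assuming independent p-values and exact maximization.

Consider an Erdős–Rényi graph with $n$ nodes and large constant mean degree $d$, scanned at level $\lambda/d$ with $\lambda<1$. Let each anomalous node be nonsignificant with probability $c/\log d$, and let the anomaly's size lie between a large multiple of $\log n$ and a small power of $n$. We prove that, as $d\to\infty$, the worst-case detection threshold of the best calibration tends to
$$c=\frac{\log(1/\lambda)}{1-\lambda}-1.$$
The calibrated Berk–Jones statistic attains this threshold, and beyond it every calibration is asymptotically no better than guessing. However, a polynomial-time test that uses subgraph shape succeeds up to the strictly larger value $\log(1/\lambda)$.

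For levels bounded away from 0 and 1, we also construct bounded-degree trees on which anomalies of logarithmic size are detectable, while every calibrated scan is powerless in the worst case at all sizes $o(\sqrt n)$.

## 1 Introduction

Disease surveillance and network monitoring often require deciding whether some connected part of a graph behaves unusually. Nonparametric scan statistics (McFowland, Speakman, and Neill 2013; Chen and Neill 2014) search for a connected subgraph with many small p-values. Wang, Neill, and Chen (2022) observed that such subgraphs abound even without an anomaly. They replaced the nominal level $\alpha$ in the score by $\alpha'(N,\alpha)$, the null expectation of the largest significant proportion among connected subgraphs of size $N$. Their experiments show large gains, but they give no detection guarantee.

Two questions remain. Could a better calibration detect weaker signals? Can calibration alone make the scan optimal? We study all scores that are nondecreasing in the number of significant nodes, including scores tuned to the graph and the signal. Our **main contributions** are as follows.

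- On Erdős–Rényi graphs, with finitely many levels below the percolation threshold, we determine the detection threshold of the best calibration in the limit of large constant degree. The result covers anomaly sizes from $K\log n$ to $n^\kappa$, for constants $K,\kappa>0$.
- In this regime, the calibrated Berk–Jones statistic attains the threshold, so no recalibration improves its leading constant.
- In the same regime, a test based on thin subtrees tolerates more nonsignificant nodes than any calibrated scan. The ratio tends to two as the level approaches the percolation threshold.
- For levels bounded away from 0 and 1, we give bounded-degree trees on which calibrated scans need anomalies of size at least of order $\sqrt n$, although order $\log n$ suffices. The order $\sqrt n$ is the largest possible.

## 2 Related Work

*Calibration by size* is known to repair scans over geometric families, such as rectangles (Walther 2010) and intervals (Chan and Walther 2013). Arias-Castro, Candès, and Durand (2011) prove near-optimality of scans for many cluster classes. Addario-Berry et al. (2010) analyze a maximum test through its null expectation, for general families of equal-sized sets. Chitra et al. (2021) study the size bias of scan estimates. We know of no earlier lower bound covering every calibration of the connected-subgraph scan.

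*Percolation tests* are the closest precedent. Arias-Castro and Grimmett (2013) analyze the largest significant cluster and the upper level set scan on lattices. Like ours, their subcritical thresholds involve the decay rate of cluster sizes. They treat two particular tests, and their bounds for path anomalies do not match in dimension two or more. The largest-cluster test is one member of our class.

*Path detection* on trees is governed by a comparison between relative entropy and branching rate (Arias-Castro et al. 2008; Berger and Peres 2013). Our comparison test applies this idea to subtrees with few leaves.

We borrow several techniques. Lemma 4 is a multitype version of the planted-path calculation of Massoulié, Stephan, and Towsley (2019). Merging adjacent significant nodes is the first step of the algorithm of Wang, Neill, and Chen; here it yields a lower bound. Lemma 1 uses the sprinkling comparison of Aizenman et al. (1983). Proposition 2 follows the coupling approach to fluctuation lower bounds described by Chatterjee (2019).

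## 3 Calibrated Scans and Their Risk

Let $\mathbb G$ be a known graph with $n$ nodes carrying independent p-values. Under $\mathcal H_0$, all are uniform on $[0,1]$. Under $\mathcal H_1(S)$, those in the connected set $S$ instead have a fixed distribution function $F$, with $F(x)\ge x$ on $[0,1]$. Write $\mathbb P_0$ and $\mathbb P_S$ for the two laws, given the graph. The risk of a test at size $k$ is
$$R_k=\mathbb P_0(\text{reject})+\max_{S\text{ connected},\,|S|=k}\mathbb P_S(\text{accept}).$$
Guessing has risk 1.

A node is *significant* at level $\alpha$ if its p-value is at most $\alpha$. Let $N_\alpha(T)$ count the significant nodes of $T$. Given a set $\mathcal L$ of levels, a **calibrated scan** rejects when
$$\Phi(\alpha,N_\alpha(T),|T|)>0\quad\text{for some }\alpha\in\mathcal L\text{ and some connected }T.$$
The function $\Phi$ must be nondecreasing in its second argument. It is otherwise arbitrary, includes the critical value, and may depend on $\mathbb G$, $k$ and $F$. Let $R_k^{\rm scan}$ be the infimum of the risk over all calibrated scans.

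It is convenient to count nonsignificant nodes. Put
$$j_\alpha(T)=|T|-N_\alpha(T),\qquad J_\alpha(N)=\min_{T\text{ connected},\,|T|=N}j_\alpha(T).$$
Every calibrated scan then has the form
$$\text{reject if }J_\alpha(N)\le\tau(\alpha,N)\text{ for some }\alpha,N,\tag{1}$$
with thresholds $\tau(\alpha,N)\in\{-1,0,\dots,N\}$.

The calibrated Berk–Jones (CBJ) statistic is
$$\max_{\alpha,N}\ N\,\mathrm{KL}\!\left(1-\frac{J_\alpha(N)}N,\ \alpha'(N,\alpha)\right),\qquad \alpha'(N,\alpha)=1-\frac{\mathbb E_0J_\alpha(N)}N.$$
Here $\mathrm{KL}(x,y)$ is the Bernoulli divergence when $x>y$, and zero otherwise. Our class also contains the higher criticism and Kolmogorov–Smirnov scans, whether they use $\alpha$, $\alpha'$ or a bound on $\alpha'$.

## 4 Limitations of Calibrated Scans

### 4.1 The Detection Threshold on Erdős–Rényi Graphs

For $0<\lambda<1$, define
$$I(\lambda)=\lambda-1-\log\lambda,\qquad c_*(\lambda)=\frac{I(\lambda)}{1-\lambda}=\frac{\log(1/\lambda)}{1-\lambda}-1.$$

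**Theorem 1.** *Fix a finite set $\Lambda\subset(0,1)$ and $\delta>0$. For every sufficiently large constant $d$, there are $\kappa,K>0$ with the following properties. Let $\mathbb G\sim G(n,d/n)$ and $\mathcal L=\{\lambda/d:\lambda\in\Lambda\}$. Given $F$, define $c_\lambda$ by*
$$1-F(\lambda/d)=c_\lambda/\log d.$$
*All limits are in probability over $\mathbb G$, as $n\to\infty$.*

*(a) If $c_\lambda\ge c_*(\lambda)+\delta$ for every $\lambda\in\Lambda$, and $1\le k\le n^\kappa$, then $R_k^{\rm scan}\to1$. This remains true if finitely many fixed levels in $(1/d,1)$ are added to $\mathcal L$.*

*(b) If $c_\lambda\le c_*(\lambda)-\delta$ for some $\lambda\in\Lambda$, and $K\log n\le k\le n/2$, then CBJ with a suitable critical value has $R_k\to0$.*

*(c) If $c_\lambda\le\log(1/\lambda)-\delta$ for some $\lambda\in\Lambda$, and $K\log n\le k\le n/2$, then some test has $R_k\to0$. This test uses neither $F$ nor $k$, and runs in polynomial time with high probability.*

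*Proof.* See Appendix C.1. ∎

The ratio $c_*(\lambda)/\log(1/\lambda)$ is less than 1 and tends to $1/2$ as $\lambda\uparrow1$. At $\lambda=1/2$, the two thresholds are about $0.386$ and $0.693$.

The gap occurs even for the alternative from which Berk–Jones is derived. Let the signal density be constant on each side of $\lambda_0/d\in\mathcal L$, and fix $c_{\lambda_0}$ strictly between the two thresholds. As $d\to\infty$, we have $c_\lambda\to\infty$ for $\lambda<\lambda_0$ and $c_\lambda\to c_{\lambda_0}$ for $\lambda>\lambda_0$. Since $c_*$ is decreasing, both (a) and (c) apply.

The constants have a simple informal explanation. Call a component of the significant nodes a *cluster*. A null cluster of size $m$ has probability roughly $e^{-I(\lambda)m}$, and each nonsignificant connector offers about $d$ choices. Null subgraphs therefore need connectors at frequency $I(\lambda)/\log d$.

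An anomaly with $u$ nodes has about $cu/\log d$ nonsignificant ones. Together with the adjacent clusters, it has about $u/(1-\lambda)$ nodes. It stands out when $c(1-\lambda)<I(\lambda)$. A test restricted to thin subtrees competes only with null paths, whose decay rate is $\log(1/\lambda)$.

Part (a) is the main difficulty, because a scan may exploit small deviations at any size $N$. We treat small and large sizes separately. Both arguments fix one level $\alpha=\lambda/d$, which we drop from the notation.

### 4.2 Lower Bound from Merging Significant Nodes

In the *planted model*, draw $\mathbb G_0\sim G(n,d/n)$ and an independent uniform sequence $S=(v_1,\dots,v_k)$ of distinct nodes. Add the path through $S$ to obtain $\mathbb G$. Let $\Omega_0$ contain each node independently with probability $\alpha$. Enlarge it within $S$ to a set $\Omega_1$ that contains each node of $S$ independently with probability $1-c/\log d$. Write $J^i(N)$ for the optimum in $\mathbb G$ when the significant set is $\Omega_i$.

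**Proposition 1.** *Fix $\lambda\in(0,1)$ and $c>c_*(\lambda)$. For every sufficiently large $d$, there is $\kappa\in(0,0.01]$ such that, if $k\le n^\kappa$, then with high probability*
$$J^1(N)=J^0(N)\quad\text{for all }N<n^{0.45}.$$

*Proof.* See Appendix B.1. ∎

The optima can be computed after contracting each cluster and recording its size. Contraction hides the unusually long paths inside the anomalous clusters, and what remains cannot locate the anomaly.

### 4.3 Lower Bound from Null Fluctuations

The anomaly changes each optimum by at most $k$. At large sizes, no choice of thresholds is sensitive to such a change.

**Proposition 2.** *Fix $\lambda\in(0,1)$ and a sufficiently large $d$. With high probability, $G(n,d/n)$ has the following property. For all thresholds $\tau(N)$ and all $k\le n^{0.01}$,*
$$\mathbb P_0\Big(0<\min_{N\ge n^{0.45}}\{J(N)-\tau(N)\}\le k\Big)\le n^{-0.02}.$$

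*Proof.* See Appendix B.2. ∎

Perturbing single nodes proves such a bound only for sizes above $\sqrt n$, whereas the argument for Proposition 1 stops below $\sqrt n$. We close this gap by perturbing the null with one unusually large cluster.

### 4.4 The Largest Possible Failure on Trees

**Theorem 2.** *Let $\mathcal L=[a_1,a_2]$ with $0<a_1\le a_2<1$. Suppose that $F(a_2)<1$ and that $F(\alpha_0)>\alpha_0$ for some $\alpha_0\in\mathcal L$. There are a constant $K$ and a sequence of bounded-degree trees, with $n\to\infty$, on which:*

*(a) $R_k^{\rm scan}\to1$ whenever $1\le k=o(\sqrt n)$;*

*(b) a linear-time test has $R_k\to0$ whenever $K\log n\le k\le n$.*

*On every sequence of connected graphs, $R_k^{\rm scan}\to0$ whenever $k/\sqrt n\to\infty$.*

*Proof.* See Appendix C.2. ∎

The degree bound depends on $F$ and $\mathcal L$. The assumptions hold for a Gaussian mean shift of any fixed positive size.

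## 5 Limitations and Conclusions

Our results concern worst-case detection with independent p-values and exact maximization. They do not analyze the greedy search or core-tree compression of Wang, Neill, and Chen, nor the F-score of the reported subgraph. Theorem 1 is sharp when $n\to\infty$ and then $d\to\infty$, and its exponent $\kappa$ is small and depends on $d$. We do not determine the exact threshold at a given degree. The test in part (c) serves as a comparison, and we do not claim that it is practical or optimal.

In the regime of Theorem 1, calibration by the expected maximum already achieves the best threshold available to any calibration. Better tests exist, but they must go beyond a monotone score of each subgraph's size and significant count.

# Technical Appendix

## A Additional Background on Random Graphs

Fix $\lambda\in(0,1)$. We take $d$ sufficiently large, and then $n$ sufficiently large. The symbol $o_d(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $d\to\infty$. "With high probability" (whp) and $O(\cdot)$ refer to $n\to\infty$ with $d$ fixed, unless stated otherwise. Set
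$$\alpha=\lambda/d,\quad \rho=d/n,\quad L=\log d,\quad \varepsilon=1/L,\quad I=I(\lambda),$$
$$s=\Big\lceil\frac{\log n}{\sqrt d}\Big\rceil,\qquad b=\frac{I(\lambda+\varepsilon)}{\log(d/\varepsilon)}=\frac{I+o_d(1)}{L}.$$
Let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$. Let $C(v)$ be the cluster of $v$, which is empty if $v$ is nonsignificant.

We use three standard facts about a random set $\Omega$ with independent membership indicators.

- **Monotone coupling.** For an increasing event $E$ of positive probability, there is a coupling $\Omega\subseteq\Omega'$ in which $\Omega'$ has the law of $\Omega$ given $E$. This follows from Harris's inequality (Grimmett 1999, §2.2) and Strassen (1965).
- **BK inequality.** The probability that two increasing events have disjoint witnesses is at most the product of their probabilities (Grimmett 1999, §2.3).
- **Self-bounding concentration.** If $M$ is the maximum of $|T\cap\Omega|$ over a fixed family of sets $T$, then $\mathbb P(M\ge\mathbb EM+t)\le\exp\{-t^2/(2\mathbb EM+2t/3)\}$ for $t>0$ (Boucheron, Lugosi, and Massart 2000).

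We also use the total progeny $W$ of a branching process with offspring law $\mathrm{Bin}(n,x/n)$, where $0<x<1$. It satisfies
$$\mathbb EW=\frac1{1-x},\qquad \mathbb P(W\ge u)\le e^{-I(x)(u-1)}.\tag{2}$$
The inequality is Chernoff's bound, since the first $u-1$ individuals must have at least $u-1$ children.

### A.1 Typical graphs

**Lemma 1.** *Whp, $G(n,\rho)$ has the following two properties. We call such a graph typical.*

*(i) Every connected $U$ with $s\le|U|\le n^{0.9}$ satisfies $(1-\varepsilon)d|U|\le|\partial U|\le2d|U|$.*

*(ii) The event*
$$\mathcal R=\{j(U)\ge b|U|-\log n\text{ for all connected }U\}$$
*satisfies $\mathbb P_0(\mathcal R^c)\le n^{-3}$.*

*Proof.* (i) The expected number of connected $u$-sets is at most $\binom nu u^{u-2}\rho^{u-1}\le n(ed)^u$. Independently of the edges inside $U$, the variable $|\partial U|$ is binomial with mean $(1-o(1))du$. It violates the stated bounds with probability at most $2e^{-\varepsilon^2du/3}$. Summing over $u\ge s$ gives at most $ne^{-\varepsilon^2ds/4}=o(1)$.

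(ii) We first average over the graph. Make each nonsignificant node significant independently with probability $\varepsilon/d$. By (2), a cluster of size at least $u$ then exists with probability at most $ne^{-I(\lambda+\varepsilon)(u-1)}$.

If a connected $u$-set violates $\mathcal R$, it becomes entirely significant with probability at least
$$(\varepsilon/d)^{bu-\log n}\ge e^{-I(\lambda+\varepsilon)u}\,n^{L}.$$
Hence a violation of size $u$ has probability at most $e^In^{1-L}$. Sum over $u$ and apply Markov's inequality. ∎

**Lemma 2.** *On $\mathcal R$, every connected $T$ and every $1\le N\le|T|$ satisfy*
$$J(N)\le j(T)-b(|T|-N)+2\log^2n.$$

*Proof.* We remove nodes in rounds. Suppose that $t\ge1$ nodes remain to be removed. Root a spanning tree of the current set, and take a deepest node $v$ with at least $t$ proper descendants. Each child subtree of $v$ has at most $t$ nodes, so some union $B$ of these subtrees has size in $[t/2,t]$.

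Removing $B$ preserves connectivity. Since $B\cup\{v\}$ is connected, $j(B)\ge b|B|-\log n-1$. There are at most $1+\log_2n$ rounds, so the additive errors total at most $2\log^2n$. ∎

To *grow* a connected set $U$, inspect the uninspected nodes of $\partial U$ one at a time, adding each significant one to $U$. When the outside nodes are null, the inspections form an initial segment of an i.i.d. Bernoulli($\alpha$) sequence. In a typical graph,
$$\text{if growth stops at size }u\in[s,n^{0.9}],\text{ there were at least }(1-\varepsilon)du\text{ inspections}.\tag{3}$$

Define
$$r=\Big\lceil\frac{0.2\log n}{\log(d/2)}\Big\rceil,\qquad m_0=\lceil r/b\rceil+1=\frac{0.2+o_d(1)}{I}\log n.$$

**Lemma 3.** *In a typical graph, every node $v$ in a component with at least $m_0$ nodes satisfies $\mathbb P_0(|C(v)|\ge m_0)\ge n^{-0.21}$.*

*Proof.* Since $s\le m_0$, we can fix a connected $s$-set containing $v$. It is entirely significant with probability $\alpha^s=n^{-o_d(1)}$.

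Grow this set, and group the inspections into batches of $d_1=\lfloor(1-\varepsilon)d\rfloor$. Suppose that, for each $i\le m_0$, the first $i$ batches contain at least $i$ successes. If growth stopped at a size $u<m_0$, then by (3) at least $u$ batches were completed. The size would be at least $s+u$, a contradiction.

Every sequence of $m_0$ batches with exactly $m_0$ successes has a cyclic shift with the supposed property. The property therefore has probability at least
$$\frac{\mathbb P(\mathrm{Bin}(d_1m_0,\alpha)=m_0)}{m_0}\ge\frac{\exp\{-m_0d_1\mathrm{KL}(1/d_1,\alpha)\}}{m_0(d_1m_0+1)}.$$
Since $d_1\mathrm{KL}(1/d_1,\lambda/d)\to I$ as $d\to\infty$, this is $n^{-0.2-o_d(1)}$. ∎

### A.2 A hidden path with prescribed types

**Lemma 4.** *Consider a random graph with independent edges and $X_m$ nodes of each type $m$. Fix types $m_1,\dots,m_h$, with $h\le k$ and $X_{m_i}>k$. Assume that distinct nodes of types $m_i$ and $m_{i+1}$ are adjacent with probability at least $\rho$, and that*
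$$\rho^{|A|-1}\prod_{i\in A}(X_{m_i}-k)\ge\Gamma\ge4k^3\tag{4}$$
*for every nonempty interval $A\subseteq\{1,\dots,h\}$. Add a path $P$, chosen independently and uniformly among sequences of distinct nodes with these types. Put $V=4k^3/\Gamma$.*

*Then the law of the graph changes by at most $\sqrt V$ in total variation. Moreover, any set of at most $w$ nodes computed from the resulting graph meets $P$ with probability at most $\sqrt{wkV}$.*

*Proof.* Let $\mathbb E_*$ denote expectation without planting, and let $\rho_e$ be the probability of edge $e$. The likelihood ratio is $Z=\mathbb E_PZ_P$, where
$$Z_P=\prod_{e\in P}\frac{\mathbf 1\{e\text{ is present}\}}{\rho_e}.$$
If $P$ and $P'$ share $q$ edges, then $\mathbb E_*Z_PZ_{P'}\le\rho^{-q}$.

Fix $P$ and draw $P'$ independently. Their common nodes and edges form $t\ge0$ disjoint subpaths, some of which may be single nodes. Each is specified by an interval $A$ of positions in $P'$, a starting node on $P$, and a direction. This gives at most $2k^3$ choices per subpath.

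A given specification has probability at most $\prod_A\prod_{i\in A}(X_{m_i}-k)^{-1}$ and accounts for $\sum_A(|A|-1)$ common edges. By (4),
$$\mathbb E_{P,P'}\big[\mathbf 1\{P\cap P'\ne\emptyset\}\,\mathbb E_*Z_PZ_{P'}\big]\le\sum_{t\ge1}(2k^3/\Gamma)^t\le V.$$
Thus $\mathbb E_*Z^2\le1+V$, which proves the first claim.

Put $Z^{(x)}=\mathbb E_P[\mathbf 1\{x\in P\}Z_P]$. The same display gives $\sum_x\mathbb E_*(Z^{(x)})^2\le kV$. If $\widehat P$ is the computed set, it meets $P$ with probability at most
$$\mathbb E_*\sum_{x\in\widehat P}Z^{(x)}\le\sqrt{wkV},$$
by Cauchy–Schwarz. ∎

## B Proofs of Propositions 1–2

### B.1 Proof of Proposition 1

Since $c>I/(1-\lambda)$, we can choose $I_1>I$ and $\sigma\in(0,1)$, independently of $d$, such that
$$\frac{\sigma I_1}{1-\lambda}<c(1-e^{-\sigma}).\tag{5}$$
Put $\theta=\sigma/L$ and $\kappa=\theta/1000$.

**Step 1: contraction.** Use the significant set $\Omega_1$. Partition the nodes into *blocks*: each cluster of size $m$ is a block of type $m$, and each nonsignificant node is a block of type 0. Let $Q$ be the graph on blocks, in which two blocks are adjacent if an edge of $\mathbb G$ joins them.

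We claim that $J^1(N)$ is the least number of type-0 blocks in a connected family covering at least $N$ nodes. The blocks that meet a connected $N$-set form such a family, with at most $N$ members. Conversely, the union of such a family is connected, so it contains a connected $N$-set. This proves the claim.

For each feasible $N<n^{0.45}$, choose an optimal family with at most $N$ blocks, by a rule that uses only $Q$ and the types. Together these families contain at most $n^{0.9}$ blocks. If none of those blocks meets $S$, then $J^0(N)\le J^1(N)$ for all these $N$. The reverse inequality always holds. It therefore suffices to show that the chosen blocks avoid $S$ whp.

**Step 2: the conditional law.** A *run* is a maximal interval of significant nodes along $S$. If two runs lie in one cluster, then two nodes of $S$ are joined by a path of $\mathbb G_0$ with interior in $\Omega_0\setminus S$. This has probability at most $k^2\rho\sum_{i\ge0}\lambda^i=o(1)$.

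Otherwise, $S$ traces a path $P$ of distinct blocks, with types $m_1,\dots,m_h$, where $h\le k$. No two consecutive types are positive. Condition on this event, on the typed partition, and on the type sequence.

Permutations of the nodes that preserve the typed partition act transitively on the possible block sequences. Hence $P$ is conditionally uniform. The conditioning and $P$ depend only on $S$, $\Omega_1$ and the edges of $\mathbb G_0$ inside $\Omega_1$. All other edges of $\mathbb G_0$ are still independent, with probability $\rho$. Thus $Q$ has the form required by Lemma 4, and it remains to verify (4).

**Step 3: the numbers of blocks.** Let $X_m$ count the blocks of type $m$. There is $a\in(0,1]$, independent of $d$, such that whp
$$X_0-k\ge\frac n2,\qquad X_m-k\ge\frac{an}{d}e^{-I_1m}\quad\Big(1\le m\le\frac{0.01\log n}{I_1}\Big).\tag{6}$$

The first bound is immediate. For the second, condition on $\Omega_0$, whose size is $n'=\alpha n+O(n^{2/3})$ whp. Counting tree components and using Stirling's formula, the expected number of size-$m$ components of $\mathbb G_0[\Omega_0]$ is at least
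$$\binom{n'}m m^{m-2}\rho^{m-1}(1-\rho)^{mn'}\ge\frac{n}{3d}\,m^{-5/2}e^{-Im}\ge n^{0.98}.$$
Changing one edge changes the number of size-$m$ components by at most 2. By the Efron–Stein inequality, its variance is $O(n)$. Chebyshev's inequality shows that whp all these counts exceed half their means.

Planting affects only components that contain or neighbor a node of $S$. Their expected number is at most $(d+1)k$, so whp there are at most $\sqrt n$ of them. Since $\inf_m m^{-5/2}e^{(I_1-I)m}>0$, this proves (6).

**Step 4: the types along the path.** Put $L_1=\log(ad/2)$. For an interval $A$ of the block sequence, let $z_A$ count its type-0 blocks, and let $M_A=\sum_{i\in A}m_i$. We show that whp
$$I_1M_A-L_1z_A\le0.01\log n\quad\text{for all }A.\tag{7}$$

From each significant $v_i$ in turn, explore $\Omega_0\setminus S$ along edges of $\mathbb G_0$, never revisiting a node. The numbers of nodes reached, counting $v_i$, are jointly dominated by independent copies $W_i$ of the variable in (2), with $x=\lambda$. These copies can be taken independent of the significance indicators on $S$.

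Set $\xi_i=I_1W_i$ if $v_i$ is significant, and $\xi_i=-L_1$ otherwise. When distinct runs lie in distinct clusters, the left side of (7) is at most the sum of the $\xi_i$ over the corresponding interval of $S$.

By (2), $\mathbb Ee^{\theta I_1W_i}\le1+\theta I_1/(1-\lambda)+O(\theta^2)$, uniformly in $n$ and in large $d$. Hence, by (5),
$$\begin{aligned}\mathbb Ee^{\theta\xi_i}&\le\mathbb Ee^{\theta I_1W_i}-\frac cL(1-e^{-\theta L_1})\\&\le1+\frac1L\Big(\frac{\sigma I_1}{1-\lambda}-c(1-e^{-\sigma})+o_d(1)\Big)\le1.\end{aligned}$$
Some interval sum exceeds $0.01\log n$ with probability at most $k^2n^{-0.01\theta}=o(1)$. This proves (7).

**Step 5: conclusion.** The events (6) and (7) are determined by the conditioning in Step 2. Applied to single blocks, (7) puts every positive $m_i$ in the range of (6). An interval $A$ contains at most $z_A+1$ clusters, so
$$\rho^{|A|-1}\prod_{i\in A}(X_{m_i}-k)\ge\frac nd\Big(\frac d2\Big)^{z_A}a^{z_A+1}e^{-I_1M_A}\ge\frac ad\,n^{0.99}.$$
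Apply Lemma 4 with $\Gamma=an^{0.99}/d$ and $w=n^{0.9}$. The chosen blocks meet $S$ with conditional probability $O(k^2n^{-0.045})=o(1)$. ∎

### B.2 Proof of Proposition 2

Fix a typical graph and the thresholds. For a significant set $\Omega$, define
$$D(\Omega)=\max\big\{\tau(N)-j(T)+b(|T|-N):\ T\text{ connected},\ n^{0.45}\le N\le|T|\big\}.$$
If there is no such $T$, there is nothing to prove. The function $D$ is increasing in $\Omega$.

On the event in the proposition, $D\ge-k$. If $\mathcal R$ also holds, Lemma 2 gives $D\le2\log^2n$. This range is covered by $O(n^{0.01})$ intervals of length $b$. It therefore suffices to prove, for every real $x$, that
$$\mathbb P_0(\mathcal R,\ x-b<D\le x)\le n^{-0.04}.\tag{8}$$

Let $(E_v)$ be any family of increasing events, with probabilities $\pi_v>0$. Couple $\Omega\subseteq\Omega^v$ so that $\Omega^v$ has the null law conditioned on $E_v$. With $Y=\sum_v\mathbf 1_{E_v}/\pi_v$, we have
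$$\sum_v\mathbb P\big(D(\Omega)\le x<D(\Omega^v)\big)=\mathrm{Cov}_0(\mathbf 1\{D>x\},Y)\le\sqrt{\mathrm{Var}_0Y}.\tag{9}$$
Choose a maximizing set $T=T(\Omega)$ by a fixed rule. We split the event in (8) according to its size.

**Case 1: $|T|>n^{0.55}$.** Let $E_v$ be the event that $v$ is significant. Then $\mathrm{Var}_0Y\le n/\alpha$.

On $\mathcal R$, the set $T$ has at least $bn^{0.55}-\log n$ nonsignificant nodes. Each such node $v$ satisfies $D(\Omega^v)\ge D(\Omega)+1>x$. By (9), this case has probability $O(n^{-0.05})$.

**Case 2: $|T|\le n^{0.55}$.** Let $E_v=\{|C(v)|\ge m_0\}$, for $v$ in graph components with at least $m_0$ nodes. Lemma 3 gives $\pi_v\ge n^{-0.21}$.

If $E_v$ and $E_w$ hold and $w\notin C(v)$, the two events have disjoint witnesses. The BK inequality gives
$$\mathrm{Var}_0Y\le\sum_{v,w}\frac{\mathbb P_0(E_v,\ w\in C(v))}{\pi_v\pi_w}\le n^{0.21}\sum_v\mathbb E_0\big[|C(v)|\,\big|\,E_v\big]=O(n^{1.21}\log n).$$
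The last step holds because clusters have at most $b^{-1}\log n$ nodes on $\mathcal R$, and $\mathbb P_0(\mathcal R^c)\le n^{-3}$.

By Lemma 1(i), at least $\min\{n^{0.9},(d/2)^r|T|\}\ge n^{0.65}$ nodes lie within distance $r$ of $T$. Take such a node $v\notin T$, and let $C$ be its cluster in $\Omega^v$. We enlarge $T$ while keeping $N$ fixed.

- If $C$ meets $T$, replace $T$ by $T\cup C$. This adds at least one node, and all added nodes are significant. The objective increases by at least $b$.
- Otherwise, add $C$ and a shortest path from $v$ to $T$. The objective increases by at least $bm_0-r\ge b$.

Thus $D(\Omega^v)>x$ for at least $n^{0.65}-n^{0.55}$ nodes $v$. By (9), this case has probability $O(n^{-0.045}\sqrt{\log n})$. The two cases prove (8). ∎

## C Proofs of Theorems 1–2

### C.1 Proof of Theorem 1

Since $\Lambda$ is finite, we may choose the constants to work at all its levels.

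**Part (a).** For each graph, fix an optimal scan of the form (1). Its advantage over guessing is
$$1-R_k^{\rm scan}=\min_S\mathbb P_S(\text{reject})-\mathbb P_0(\text{reject})\in[0,1].$$
Define the advantage to be zero if there is no connected $k$-set.

Lemma 4, with one type and $\Gamma=n/d$, shows that the planted graph is within $o(1)$ of $G(n,\rho)$ in total variation. It therefore suffices to bound the expected advantage in the planted model.

Couple the p-values under $\mathcal H_1(S)$ to be no larger than those under $\mathcal H_0$. The expected advantage is at most
$$\sum_{\alpha\in\mathcal L}\mathbb P\big(\text{level }\alpha\text{ rejects under }\mathcal H_1(S)\text{ but not under }\mathcal H_0\big).\tag{10}$$
Each term is a difference of two rejection probabilities. With the thresholds held fixed, it is nondecreasing in $F(\alpha)$.

For $\alpha=\lambda/d$, we may therefore assume that $c_\lambda=c_*(\lambda)+\delta$. By Proposition 1, whp no new rejection occurs at a size below $n^{0.45}$. Since $J^1(N)\ge J^0(N)-k$, a new rejection at a larger size puts $\Omega_0$ in the event of Proposition 2. The planted graph is typical whp and independent of $\Omega_0$. Hence this term of (10) is $o(1)$.

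For an added level $\alpha>1/d$, we may assume that $F(\alpha)=1$. Given its size, $\Omega_1=\Omega_0\cup S$ is uniform, and its size has law $k+\mathrm{Bin}(n-k,\alpha)$. As $k=o(\sqrt n)$, the laws of $\Omega_1$ and $\Omega_0$ are within $o(1)$ in total variation.

Given $\Omega_1$, the path is uniform in $\Omega_1$, and whp $\rho(|\Omega_1|-k)\ge1$. Lemma 4 again applies with $\Gamma=n/d$. Both $(\mathbb G,\Omega_1)$ and $(\mathbb G,\Omega_0)$ are thus within $o(1)$ of $(\mathbb G_0,\Omega_0)$ in law. This term of (10) is also $o(1)$.

**Part (b).** Fix a graph that is typical at every level. At each level, $\alpha'(N,\alpha)\ge\alpha$, and Lemma 1(ii) gives
$$1-\alpha'(N,\alpha)\ge(1-n^{-3})\Big(b-\frac{\log n}N\Big).\tag{11}$$

We first bound the null statistic. For $N\le4b^{-1}\log n$, the score is at most $N\log(1/\alpha)=O(\log n)$. For larger $N$, (11) gives $1-\alpha'\ge b/2$.

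By self-bounding concentration, $N-J(N)$ exceeds its mean by $3\sqrt{N\log n}$ with probability at most $n^{-3}$. Since $\mathrm{KL}(x,y)\le(x-y)^2/(y(1-y))$, whp all scores at these larger sizes are at most $18\log n/(\alpha b)$. Thus the null statistic is at most $C\log n$ whp, for a constant $C$ independent of $K$. Use this critical value.

Now consider $\mathcal H_1(S)$ and a level with $c_\lambda\le c_*(\lambda)-\delta$. Choose a connected $S'\subseteq S$ of size $u=\lceil K\log n\rceil$, where $K\ge1$. By monotonicity, we may treat all nodes outside $S'$ as null. Whp,
$$j(S')\le(c_*(\lambda)-\delta/2)u/L.$$

Put $\lambda_1=(1-\varepsilon)^2\lambda$, and grow $S'$ until it has $N=\lfloor u/(1-\lambda_1)\rfloor$ nodes. Whp, every initial segment of $t\ge u$ inspections has at least $(1-\varepsilon)\alpha t$ successes. If growth stopped at a size $u'<N$, then (3) would give $u'-u\ge\lambda_1u'$, which is impossible.

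Growth adds no nonsignificant nodes. With $\eta=\delta(1-\lambda)/(6L)$, we obtain
$$\frac{J(N)}N\le\frac{I-\delta(1-\lambda)/2+o_d(1)}L\le b-2\eta.$$
For $K>2/\eta$, (11) gives $1-\alpha'\ge b-\eta$. By Pinsker's inequality, the score is at least $2\eta^2N$. This exceeds $C\log n$ when $K$ is large. All these bounds are uniform in $S$.

**Part (c).** We run the following test at each level with $\log(1/\lambda)\ge\delta$. Let $H$ denote binary entropy in nats. Choose an integer $\ell\ge4$ with $2H(2/\ell)\le\delta/8$, and put
$$u=\lceil8\delta^{-1}\log n\rceil,\qquad j_0=\big\lfloor(\log(1/\lambda)-\delta/2)\,u/L\big\rfloor.$$
Call a rooted subtree *thin* if it has $u$ nodes, of which at most $\lceil u/\ell\rceil$ have no children. Reject if some thin subtree has at most $j_0$ nonsignificant nodes. The expected number of subtrees with at most $u$ nodes is at most $un(ed)^u=n^{O(1)}$, so enumeration takes polynomial time whp.

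The number of rooted plane trees with $u$ nodes and $i$ leaves is the Narayana number
$$\frac1{u-1}\binom{u-1}{i}\binom{u-1}{i-1}\le\binom ui^2.$$
There are therefore at most $e^{2H(2/\ell)u}\le e^{\delta u/8}$ thin shapes. Averaged over the graph, the null rejection probability is at most
$$e^{\delta u/8}\,nd^{u-1}\binom u{j_0}\alpha^{u-j_0}\le n\exp\{(\delta/8-\delta/2+o_d(1))u\}\le\frac1n.$$
By Markov's inequality, the type I error tends to zero in probability.

We next show that, in a typical graph, every connected $S$ with $|S|>(2d+1)^\ell u$ contains a thin subtree. Start with one node of $S$. While the current tree has fewer than $u$ nodes, it lies in a connected $u$-set. Since $u\ge s$, Lemma 1(i) shows that at most $(2d+1)^\ell u$ nodes are within distance $\ell$ of it.

Some node of $S$ is therefore farther away. Follow a shortest path inside $S$ from the tree to that node, and attach its first $\ell$ new nodes, or fewer in the last step. Each step adds at most one leaf, so the final tree is thin.

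This tree depends only on $\mathbb G$ and $S$. Under $\mathcal H_1(S)$, its number of nonsignificant nodes is $\mathrm{Bin}(u,c_\lambda/L)$. This is at most $j_0$ whp when $c_\lambda\le\log(1/\lambda)-\delta$. ∎

### C.2 Proof of Theorem 2

Take a path $v_1,\dots,v_{3\ell}$, called the *spine*. Attach $\Delta$ leaves to each of $v_1,\dots,v_\ell$, where $\Delta$ is a large constant. Then $n=(\Delta+3)\ell$, and we let $\ell\to\infty$.

**Part (a).** Let $S$ consist of the last $k$ spine nodes. Couple null p-values $p^0$ and alternative p-values $p^1$ so that they agree outside $S$.

We define a third vector $p^2\le p^0$. Let $B=\{v_{2\ell+1},\dots,v_{3\ell-k}\}$. Independently for each $v\in B$ with $p^0_v>a_2$, redraw its p-value uniformly from $[0,a_1]$ with probability $\eta=k^{1/2}n^{-3/4}$.

The chi-square divergence from the null is $O(\eta^2)$ per node, and $n\eta^2\to0$. Hence the laws of $p^2$ and $p^0$ are within $o(1)$ in total variation. Also $n\eta/k\to\infty$, so whp at least $k$ values are redrawn.

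We claim that whp
$$J_\alpha(N;p^2)\le J_\alpha(N;p^1)\quad\text{for all }\alpha\in\mathcal L\text{ and all }N.\tag{12}$$
By (1), this gives $\mathbb P_S(\text{reject})\le\mathbb P_0(\text{reject})+o(1)$, uniformly over calibrated scans, which proves (a).

To prove (12), let $T$ be an optimal $N$-set for $p^1$. If $T$ avoids $S$, then $j_\alpha(T;p^2)\le j_\alpha(T;p^1)$. If $T$ meets $S$ and $N\ge\ell$, then $T\supseteq B$, so
$$j_\alpha(T;p^2)\le j_\alpha(T;p^0)-k\le j_\alpha(T;p^1).$$

In the remaining case, $T$ is a spine interval and $N<\ell$. Put $g=(1-F(a_2))/2$ and $C=2/g^2$. By Hoeffding's inequality, whp every spine interval of length $N\ge C\log n$ has at least $gN$ values of $p^1$ above $a_2$. It therefore suffices to prove that the following two statements hold whp, at level $a_1$ under $p^0$.

*First, $J(N)\le gN$ for all $C\log n\le N<\ell$.* Put $w=\lfloor gN\rfloor$. By the strong law of large numbers, whp the first $w$ spine nodes have at least $a_1\Delta w/2$ significant leaves, simultaneously for all these $N$. This is at least $N$ when $\Delta\ge4/(a_1g)$. Take those $w$ spine nodes and $N-w$ of their significant leaves.

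*Second, $J(N)=0$ for all $N<C\log n$.* Call one of $v_1,\dots,v_\ell$ *rich* if it and at least $a_1\Delta/2$ of its leaves are significant. For large $\Delta$, these nodes are independently rich with probability at least $a_1/2$. Divide them into windows of length $w'=\lfloor\log n/(2\log(2/a_1))\rfloor$. Each window is entirely rich with probability at least $n^{-1/2}$, so whp some window is. It lies in a cluster with at least $a_1\Delta w'/2$ nodes, which exceeds $C\log n$ when $\Delta$ is large.

This proves (12).

**Part (b).** Put $\gamma=F(\alpha_0)-\alpha_0$ and $w=\lceil4\gamma^{-2}\log n\rceil$. Reject if some $w$ consecutive spine nodes have significant proportion above $\alpha_0+\gamma/2$ at level $\alpha_0$. A sliding sum computes this in linear time.

A connected set with $k\ge2$ nodes contains at least $k/(\Delta+1)$ consecutive spine nodes. Hoeffding's inequality therefore bounds the risk by $(n+1)e^{-\gamma^2w/2}=o(1)$ whenever $k\ge(\Delta+1)w$.

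Finally, on any connected graph, thresholding the total number of significant nodes at level $\alpha_0$ is a calibrated scan that uses only $N=n$. An anomaly shifts this count's mean by $\gamma k$, and its variance is at most $n/4$. By Chebyshev's inequality, the risk tends to zero when $k/\sqrt n\to\infty$. ∎
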